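# Does Rewriting Pretraining Data Need Fiction? A Separation for Kernel Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewriting pretraining data with an invented relation can improve generalization on real facts. This is puzzling, since the invented relation says nothing about the world. We prove that such fiction can be necessary for efficient training. Our rewriters read the facts among a bounded number of entities and copy their names into templates without inspecting the names. Our learners are kernel next-token predictors trained by gradient descent with stable step sizes. We first show that one arbitrary cyclic renaming of the $n$ entities lets a rewriter teach any polynomial-time query in $n^{O(\log n)}$ steps, although each example depends on at most one fact. This holds for every token-symmetric kernel with a bag-of-words component, including a transformer random-feature kernel. We then show that without the renaming, every such rewriter needs $2^{\Omega(n/\log^2 n)}$ steps to teach Horn deduction on some worlds, for every kernel that treats names symmetrically. Neither result uses a hardness assumption.

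## 1 Introduction

Language models are now often pretrained on text that another model has rewritten (Maini et al., 2024). Anonymous (2026) attribute the benefit to a rewriting-pretraining gap: a transformation can be easy to apply and still make the learner acquire new structure. Their most surprising experiment uses a fictional rewrite, Bichsel's Revenge, which adds statements about an arbitrary renaming $\pi$ of the entities. It improves two-hop composition more than the factual rewrite obtained from $\pi=\mathrm{id}$. This leads to our question: *Can fiction teach something that no factual rewriting teaches at comparable cost?*

Existing theory does not answer it. The propositions of Anonymous (2026) bound description length and give no guarantee of downstream accuracy. Guarantees for identity bridges each concern one rewrite and one task (Lin et al., 2026; Ma et al., 2026). A comparison of two particular rewrites also leaves open whether a better factual rewrite would close the gap.

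We establish a **fact-fiction gap** for kernel learners trained with stable step sizes. We consider rewriters that read a bounded number of entities and treat their names as opaque. Our contributions are:

- We show that fictional rewriting teaches every polynomial-time query in quasi-polynomially many gradient steps, for token-symmetric kernels with a bag-of-words component. For queries in nondeterministic logarithmic space, including reversal and multi-hop composition, polynomially many steps suffice (Theorem 4.1).
- We characterize what can be taught. With quasi-polynomial resources, efficiently constructed fictional rewriters teach exactly the queries decidable in quasi-polynomial time (Corollary 4.2).
- We prove that every factual rewriter of this kind needs $2^{\Omega(n/\log^2 n)}$ steps to teach Horn deduction to a name-symmetric kernel in the worst case. The bound allows any number of templates and any curriculum (Theorem 5.1).
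- We show that the fiction must be consistent across the corpus. If the renaming is redrawn for each example, the lower bound applies again (Corollary 5.4).

The renaming supplies an order on the entities. With an order, the training loss can encode an error-correcting computation on the real facts. Without one, the influence of a premise can decay exponentially along a derivation.

## 2 Related work

**Synthetic pretraining data.** Paraphrases improve knowledge extraction (Allen-Zhu & Li, 2023). Identity statements provably give two-hop composition and reversal in the max-margin limit of a factorized one-layer model (Lin et al., 2026; Ma et al., 2026). That learner differs from ours. Karmim et al. (2026) test nine factual augmentations and find no compositional transfer to unexposed entities. Thrush et al. (2026) optimize synthetic data toward differentiable targets. We know of no earlier training-time separation between fictional rewriting and a whole class of factual rewritings.

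**Computation by training.** Gradient descent can simulate general computation when the network is designed (Abbe & Sandon, 2020) or the sequence of examples is designed (Chatziafratis et al., 2019). We fix the learner and use an unordered corpus. Our construction uses sum-check (Lund et al., 1992) in the layered form of Goldwasser et al. (2015), and the classical description of a game against chance by linear inequalities. Feige & Kilian (1997) earlier used arithmetization to give games for deep computations a robust value. Our paraphrasing step is related to the role of data diversity in Boix-Adserà et al. (2024).

**Symmetry and order.** The value of an arbitrary order is a central theme of descriptive complexity (Immerman, 1999), and our paired entities follow Cai et al. (1992). Lower bounds for symmetric linear programs come from the limits of counting logic (Atserias et al., 2019). They do not apply to Horn deduction, which forward chaining solves symmetrically. The closest precedent for our obstruction is the theorem of Göös et al. (2022) that low-degree Sherali–Adams proofs need exponential coefficients to simulate resolution. We need an analogous phenomenon for symmetries of a world, which we construct directly and then transfer to gradient descent.

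## 3 Preliminaries

We write $\log$ for base two. Quasi-polynomial means $2^{(\log n)^{O(1)}}$.

**Worlds and queries.** A *world* $W$ is a set $E$ of $n$ entities with a fixed finite list of relations. A *query* assigns an answer $Q(W,\mathbf a)\in\{\mathsf{yes},\mathsf{no}\}$ to each tuple $\mathbf a$ of a fixed positive length, and is invariant under isomorphism. Our main example is *Horn deduction*. Its facts are $\mathrm{Axiom}(a)$ and $\mathrm{Rule}(a,b,c)$, read as "$a$ and $b$ imply $c$". The query asks whether an entity is derivable from the axioms.

**Rewriters.** We extend the template model of Anonymous (2026). A *word* is a template symbol with zero or more names filled in, and it counts as one token. An *example* $(x,y)$ consists of a context $x$, which is a sequence of words, and a next word $y$. A *rule of width $k$* has three parts:

- a condition, which is a Boolean combination of facts and equalities on variables $z_1,\dots,z_k$;
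- a pattern, which is an example with these variables in place of names;
- a positive weight.

A *rewriter* for size $n$ is a finite list of rules together with a question pattern $x(\cdot)$. Each rule is applied to every tuple in $E^k$ that satisfies its condition. Normalizing the resulting weights gives the *corpus* $\mu$, a distribution on examples. We assume that some rule applies.

We call such a rewriter *factual*, because it consults only the relations of the world. The class includes the original facts, identity bridges, and template paraphrases, deletions and reorderings of documents with at most $k$ names. It also includes any deduction from the facts among $k$ entities. We do not even require its outputs to be true. It excludes rewriters that act on the spelling of names, since alphabetical order is itself a relation outside the world.

A *fictional* rewriter may also use atoms $\pi(z_i)=z_j$ in its conditions. Here $\pi$ is a fixed, arbitrary permutation of $E$ with a single cycle.

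**Learners.** The vocabulary consists of $\mathsf{yes}$, $\mathsf{no}$ and all instances of the rewriter's word patterns. Let $\mathcal S$ be the set of pairs $s=(x,y)$, where $x$ is an instance of a context or question pattern and $y$ is in the vocabulary. A score function $f:\mathcal S\to\mathbb R$ gives next-word probabilities $p(x,y)\propto e^{f(x,y)}$.

A learner is specified by a positive semidefinite kernel $K$ on $\mathcal S$ with $K(s,s)\le1$. Put $\Phi=K^{1/2}$ and $f=\Phi w$. Gradient descent on the loss $\mathcal L(w)=\mathbb E_\mu[-\ln p(x,y)]$ is

$$w_0=0,\qquad w_{t+1}=w_t-\eta\,\Phi r_t,\qquad r_t(x,y)=\mu(x)p_t(x,y)-\mu(x,y).\tag{1}$$

Note that $\|r_t\|_1\le2$. The rows of $\Phi$ have norm at most one, so $\mathcal L$ is convex and $1$-smooth. We call step sizes $\eta\le2$ *stable*.

The model answers a question $x$ by sampling between $\mathsf{yes}$ and $\mathsf{no}$, with log-odds $F(x)=f(x,\mathsf{yes})-f(x,\mathsf{no})$.

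**Two classes of kernels.** A kernel is *name-symmetric* if it is unchanged when one permutation of $E$ is applied to both arguments. It may depend on templates in any way. Our lower bound covers all such kernels.

A kernel is *regular* if it has the form $K_0(x,x')\mathbf 1[y=y']$, where $K_0$ is a fixed function of which positions of $x$ and $x'$ hold equal words, and for some fixed $\beta>0$,

$$K_0\succeq\beta K_{\rm bag},\qquad K_{\rm bag}(x,x')=\sum_{i,j}\mathbf 1[x_i=x'_j].\tag{2}$$

We need (2) only on contexts of four distinct words. Regular kernels are name-symmetric. Appendix A verifies regularity for bag-of-words models, standard dot-product kernels and a transformer random-feature kernel.

## 4 Learning from fictional rewrites

We first show how much a rewriter can teach while doing almost no reasoning about the world. The idea is the following:

> *Rewritten examples can state the local checks of an interactive proof, so that fitting the corpus forces the learner to evaluate that proof.*

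**Theorem 4.1.** *Fix a regular kernel and a rational step size $\eta\in(0,1]$. Let $Q$ be decidable in time $S=S(n)$, where $S$ is time-constructible and at least the input length. For each $n$ there are a fictional rewriter, of width independent of $n$, and a number of steps $T$ such that:*

1. *The number of rules and $T$ are at most $S^{O(\log S)}$. The rules and $T$ can be computed from $n$ within that time.*
2. *Every condition is empty, a single atom, or a negated atom. No question occurs in the corpus.*
3. *For every world, every cycle $\pi$ and every $\mathbf a$, the model after $T$ steps answers $x(\mathbf a)$ with $Q(W,\mathbf a)$ with probability at least $0.99$.*

*If $Q$ is decidable in nondeterministic logarithmic space, the bounds in item 1 are polynomial in $n$.*

Appendix B.1 gives the proof. The cycle lets a verifier number the entities and run sum-check on the facts. Each transition of the verifier becomes a four-word example, which imposes one linear inequality on word scores. These inequalities only take maxima and averages, so they can be satisfied with a relative margin that is inverse polynomial in the verifier's size. Many paraphrases then make any regular kernel behave like an additive model.

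The rules depend on an algorithm for $Q$, but not on the world. Each application of a rule consults the presence or absence of at most one fact. All combination of facts therefore takes place during training.

**Corollary 4.2.** *Fix a regular kernel whose entries can be computed to $b$ bits in time polynomial in $b$ and the length of its arguments, and a rational $\eta\in(0,1]$. The following are equivalent.*

1. *$Q$ is decidable in quasi-polynomial time.*
2. *There are fictional rewriters of bounded width and quasi-polynomial training times, both computable in quasi-polynomial time, under which every question is answered correctly with probability at least $2/3$, for every world and cycle.*

Appendix B.2 gives the proof. At this resolution, the rewriting-pretraining gap is as large as the cost of training allows.

## 5 Learning from factual rewrites

We now remove the atoms $\pi(z_i)=z_j$ and leave everything else available. The obstruction can be summarized as follows:

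> *A true and a false conclusion can be exchanged by local symmetries that almost never disturb a fact, and stable gradient descent amplifies this discrepancy only linearly in time.*

**Theorem 5.1.** *For every $k$ there is $c_k>0$ such that, for all sufficiently large $n$, some Horn world on $n$ entities has the following property. It contains at least $n/10$ disjoint pairs $(a_0,a_1)$ with $a_0$ derivable and $a_1$ not derivable. For every name-symmetric kernel, every factual rewriter of width $k$, every step size in $[0,2]$ and every $T$, each such pair satisfies*

$$|F_T(x(a_0))-F_T(x(a_1))|\le T\cdot2^{-c_kn/\log^2n}.\tag{3}$$

*Hence answering both members of any one pair correctly with probability at least $2/3$ requires $T\ge2^{c_kn/\log^2n}$.*

*The bound also holds if the rules and the step size change at every step. The construction leaves at least $n/2$ entities unused, and the bound holds with arbitrary additional facts among them.*

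The last two provisions cover curricula and fine-tuning on solved questions about a separate population. Appendix B.5 derives the theorem from the next two propositions.

**Setup.** Take a circuit over $\mathbb F_2$ made of XOR gates and copy gates. For each wire $v$, create two entities $(v,0)$ and $(v,1)$, and add these facts for all bits $a,b$:

- $\mathrm{Axiom}((v,0))$ for each source wire $v$;
- $\mathrm{Rule}((u,a),(v,b),(w,a+b))$ for each XOR gate $w=u+v$;
- $\mathrm{Rule}((u,a),(u,a),(w,a))$ for each copy gate $w=u$.

Among these entities, exactly those of the form $(v,0)$ are derivable.

A *flip* $\xi$ assigns bits to wires. It sends $(v,a)$ to $(v,a+\xi_v)$ and fixes all unused entities. A global flip that respects every gate and fixes the sources must be zero. Flips that are only locally consistent behave very differently.

**Proposition 5.2.** *Fix $L\ge1$. For all sufficiently large $n$ there are a circuit with at most $n/4$ wires, a number $\delta\le2^{-\Omega_L(n/\log^2n)}$, and a random flip $\xi_U\in\mathbb F_2^U$ for each set $U$ of at most $L$ wires, such that:*

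- *(a) If $U'\subset U$, the restriction of $\xi_U$ to $U'$ has the law of $\xi_{U'}$.*
- *(b) Every value of $\xi_U$ extends to an assignment satisfying all gates.*
- *(c) Each source is flipped with probability at most $\delta$. At least $n/10$ wires are each flipped with probability at least $\sqrt\delta/4$.*

Appendix B.3 gives the proof. The flip probability grows by a constant factor in each block of the circuit. Random linear mixing between blocks prevents any $L$ wires from exposing a contradiction.

**Proposition 5.3.** *Take the world and flips of Proposition 5.2 with $L=4k$. Under the training conditions of Theorem 5.1, every $s\in\mathcal S$ satisfies*

$$\mathbb E\big[(f_T(s)-f_T(\xi s))^2\big]\le192\,k\,n^k\,\delta\,T^2.$$

Appendix B.4 gives the proof. If the flips came from one global distribution, we could compare two training runs on nearly equal corpora. No such distribution exists here. We instead prove the required stability using only the joint flips of two examples at a time.

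**Corollary 5.4.** *Fix a regular kernel and a rational $\eta\in(0,1]$. A fictional rewriter teaches Horn deduction on all worlds in $n^{O(\log n)}$ steps. Every factual rewriter of bounded width needs $2^{\Omega(n/\log^2n)}$ steps on some world. The same lower bound holds for a fictional rewriter of bounded width if $\pi$ is replaced by the identity, or is redrawn uniformly for each application of a rule.*

*Proof.* Horn deduction takes polynomial time, so the first two statements follow from Theorems 4.1 and 5.1. When $\pi=\mathrm{id}$, the fictional atoms are equalities. Redrawing $\pi$ multiplies each rule's weight by the probability that its condition holds. That probability depends only on the facts and equalities among the $k$ entities. In both cases the corpus is that of a factual rewriter of the same width. ∎

## 6 Conclusion

For the learners and rewriters studied here, one arbitrary renaming reduces the cost of teaching Horn deduction from nearly exponential to quasi-polynomial. Its value comes from being shared across examples. This suggests an experiment: compare a fixed renaming with one redrawn for every example.

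The results have limits. They concern fixed kernels and stable steps, so feature learning may escape the lower bound. The positive construction uses compound tokens, absent facts and large polynomial overheads, and it is not a practical recipe. The theorems do not quantify the two-hop gains observed by Anonymous (2026). We also leave open whether polynomially many steps suffice for every polynomial-time query.

## A Regular kernels

All contexts in this appendix have four distinct words. The linear model on the mean one-hot embedding has kernel $K_{\rm bag}/16$, which satisfies (2).

Let $\chi$ be a power series with nonnegative coefficients. By the Schur product theorem, applying $\chi$ entrywise to a kernel $H$ gives $\chi(H)\succeq\chi'(0)H$. For $H=\frac14\sum_i\mathbf 1[x_i=x_i']$, Cauchy–Schwarz gives $H\succeq K_{\rm bag}/16$. Thus every dot-product kernel $\chi(H)$ with $\chi'(0)>0$ is regular after normalization.

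The transformer random-feature kernel of Boix-Adserà et al. (2024, Eq. 4) is built from

$$K_{\rm attn}(x,x')=\mathbb E\Big[\sum_{i,j}\alpha_i(x)\alpha_j(x')\big(\mathbf 1[x_i=x'_j]+\gamma^2\mathbf 1[i=j]\big)\Big],$$

where $\alpha(x)$ is the vector of random attention weights. On distinct words the attention logits are independent and identically distributed, so $\mathbb E\alpha_i(x)=1/4$. Jensen's inequality gives $K_{\rm attn}\succeq K_{\rm bag}/16$. The diagonal of $K_{\rm attn}$ is constant on these contexts. By the Hermite expansion, a ReLU layer therefore applies a series $\chi$ as above with $\chi'(0)>0$. With one readout per next word, the normalized kernel is regular.

## B Proofs

### B.1 Proof of Theorem 4.1

A *verifier* is a finite acyclic graph of states, equipped with a constant number of pebbles placed on entities. A *configuration* is a state together with a placement. Each state has one of the following types, which determines the value $\mathrm{val}(g)$ of a configuration $g$.

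- An *accepting* state has value $1$, and a *rejecting* state has value $0$.
- A *choice* takes the maximum value of two successors.
- A *coin* takes the average value of two successors.
- A *test* checks one fact or equality on the pebbles and takes the value of the corresponding successor.
- A *move* replaces one pebble by its $\pi$-image or by a copy of another pebble, and takes the resulting value.

The start configuration for $\mathbf a$ has pebbles on $\mathbf a$ and all spare pebbles on $a_1$.

**Claim 1: there is a verifier with $S^{O(\log S)}$ states whose start value is $1$ on yes-instances and at most $1/4$ on no-instances.**

Number the entities by $e_i=\pi^i(a_1)$. Under this numbering, the truth tables of the relations and of the statements $e_i=a_j$ encode an isomorphic copy of $(W,\mathbf a)$. Any bit of this encoding can be read with $O(n)$ moves and one test.

Take a uniform layered NAND circuit for $Q$ on this encoding. Its width $2^m$ and depth $d$ are $S^{O(1)}$. Choose a field $\mathbb F$ of characteristic two with $20md\le|\mathbb F|<40md$. Let $X_t$ be the multilinear extension of the values in layer $t$. Let $C_t(z,u,v)$ be the multilinear extension of the indicator that gate $z$ reads gates $u$ and $v$. Then

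$$X_t(z)=\sum_{u,v\in\{0,1\}^m}C_t(z,u,v)\big(1-X_{t-1}(u)X_{t-1}(v)\big),$$

because both sides are multilinear in $z$ and agree on the cube.

We run the protocol of Goldwasser et al. (2015), starting from the claim that the output is $1$. A claim about $X_t(z)$ is reduced by $2m$ rounds of sum-check. In each round, the prover names a polynomial $h$ of degree at most two for the next variable. The verifier checks that $h(0)+h(1)$ equals the claimed sum. It then fixes that variable to a random $\rho\in\mathbb F$ and continues with the claimed sum $h(\rho)$.

These rounds end at points $u,v\in\mathbb F^m$. The prover now names a polynomial of degree at most $m$, claimed to be $\rho\mapsto X_{t-1}((1-\rho)u+\rho v)$. The verifier checks the remaining claim using its values at $0$ and $1$. It then draws a random $\rho$, which gives one claim about $X_{t-1}$. At layer zero, it evaluates $X_0$ by reading the input bits in turn. It rejects if any check fails.

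An honest prover always succeeds on a true claim. On a false claim, passing the check requires naming a wrong polynomial, which agrees with the right one in at most as many points as the degree bound. The total probability that a false claim becomes true is at most $d(4m+m)/|\mathbb F|\le1/4$.

Choices implement the prover's bits and coins implement the random bits. A state stores $O(m)$ field elements and some counters, so there are $S^{O(\log S)}$ states. The polynomials $C_t$ do not depend on the world, and the transition table can be computed within the same bound. This proves the claim.

We use one verifier for $Q$ and one for its complement, with start configurations $g^+_{\mathbf a}$ and $g^-_{\mathbf a}$. If $Q$ is in nondeterministic logarithmic space, so is its complement, by the Immerman–Szelepcsényi theorem (Immerman, 1999). Clocked machine configurations then give verifiers of polynomial size without coins.

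**The rules.** Introduce a symbol $u$, a symbol $g$ for each configuration of either verifier, and a symbol $q_{\mathbf a}$ for each question. Give each such symbol $v$ a partner $\bar v$. Form the following labeled bags of four symbols.

| Bag | Label | Included for |
|---|---|---|
| $u,u,u,u$ | yes | always |
| $v,v,\bar v,\bar v$ | no | each unbarred symbol $v$ |
| $g,\bar u,\bar u,\bar u$ | yes | accepting $g$ |
| $g,g,g,g$ | yes | rejecting $g$ |
| $g,g,\bar h_0,\bar h_1$ | yes | a coin $g$ with successors $h_0,h_1$ |
| $g,g,\bar h,\bar h$ | yes | each successor $h$ of a choice $g$, and the actual successor $h$ of a test or move $g$ |
| $q_{\mathbf a},\bar g^+_{\mathbf a},u,u$ | yes | each $\mathbf a$ |
| $\bar q_{\mathbf a},\bar g^-_{\mathbf a},u,u$ | yes | each $\mathbf a$ |

A configuration symbol is a state template filled with the pebbled names. The table is therefore generated by a constant number of rule schemas per state. Their width $k$ is the number of pebbles plus one. Only tests and $\pi$-moves need a condition, and that condition is one atom or its negation.

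Let $M$ bound the number of symbols and the number of pairs of a schema and a $k$-tuple. We can take $M$ to be $O(n^k)$ times the number of states, and larger than any required constant depending on $\beta$.

Give each symbol $v$ synonyms $v^1,\dots,v^N$, where $N=M^6$. Replace each schema by rules of weight one, using all $24$ orders and all choices of four distinct synonym indices. The next word is the label. Set

$$x(\mathbf a)=(q_{\mathbf a}^1,q_{\mathbf a}^2,q_{\mathbf a}^3,q_{\mathbf a}^4),\qquad T=\lceil M^{11}/\eta\rceil.$$

Items 1 and 2 of the theorem now hold.

Say that a real function $\theta$ on symbols *fits* if its sum is at least $1$ on every yes-bag and at most $-1$ on every no-bag.

**Claim 2: if $\theta$ fits, then $\theta(q_{\mathbf a})\ge1$ on yes-instances and $\theta(q_{\mathbf a})\le-1$ on no-instances.**

The first two rows give $\theta(u)>0$ and $\theta(\bar v)\le-\theta(v)$. By induction from the terminal states, the next four rows give $\theta(g)\ge3\theta(u)\,\mathrm{val}(g)$. On a yes-instance, the seventh row gives

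$$\theta(q_{\mathbf a})\ge1+\theta(g^+_{\mathbf a})-2\theta(u)\ge1.$$

On a no-instance, the last row gives $\theta(\bar q_{\mathbf a})\ge1$ in the same way, so $\theta(q_{\mathbf a})\le-1$.

**Claim 3: some $\theta^\star$ with $|\theta^\star|\le200M$ fits.**

Let $\ell(g)\in[1,M]$ be the number of states on a longest path from the state of $g$. Define

$$\theta^\star(u)=64M,\qquad \theta^\star(g)=192M\,\mathrm{val}(g)+4\ell(g),$$
$$\theta^\star(q_{\mathbf a})=\theta^\star(g^+_{\mathbf a})-128M+2,\qquad \theta^\star(\bar v)=-\theta^\star(v)-1.$$

The first two rows have sums $256M$ and $-2$. The next five have sums at least $1,16,6,6,1$. Since $\mathrm{val}(g^+_{\mathbf a})+\mathrm{val}(g^-_{\mathbf a})\le5/4$, the last row has sum

$$256M-4-\theta^\star(g^+_{\mathbf a})-\theta^\star(g^-_{\mathbf a})\ge8M-4.$$

**Claim 4: $F_T\ge4$ on yes-examples and $F_T\le-4$ on no-examples.**

Extend $\theta^\star$ to synonyms. Define

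$$f^\star(x,\mathsf{yes})=-f^\star(x,\mathsf{no})=10\ln M\sum_i\theta^\star(x_i),$$

and let all other scores be zero. The vocabulary has at most $MN+2$ words, so the loss of $f^\star$ is at most $(MN+2)M^{-10}$. By (2), $f^\star=\Phi w^\star$ for some $w^\star$ with

$$\|w^\star\|^2\le2\beta^{-1}(10\ln M)^2\,MN\,(200M)^2=O(M^9\log^2M).$$

For a convex $1$-smooth loss and $\eta\le1$, the standard gradient descent bound gives

$$\mathcal L(w_T)\le\mathcal L(w^\star)+\frac{\|w^\star\|^2}{2\eta T}=O(M^{-2}\log^2M).$$

Call the ordered list of symbols in a context its *shape*. Permuting synonym indices preserves the kernel and the corpus. By induction in (1), the loss and the residuals at $\mathsf{yes}$ and $\mathsf{no}$ are constant over the training contexts of each shape. Each training shape has one label, by Claim 3, and has mass at least $1/(24M)$. Every training example therefore has loss $O(M^{-1}\log^2M)$. For large $M$, its label has probability at least $0.99$, and $\ln99>4$.

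**Claim 5: there are functions $\theta_1,\dots,\theta_4$ such that $|F_T(x)-\sum_i\theta_i(c_i)|\le1$ for every training or question context $x$ of shape $c$.**

By (1) and the symmetry just noted,

$$F_T(x)=\sum_{c'}\alpha(c')\,\mathbb E_{x'\sim c'}K_0(x,x'),\qquad\sum_{c'}|\alpha(c')|\le2\eta T,$$

where $x'\sim c'$ has shape $c'$ and uniformly random distinct indices.

Let $\kappa$ be the value of $K_0$ when no words match. Let $\kappa+B_{ij}$ be its value when the only match is $x_i=x'_j$. The difference

$$K_0(x,x')-\kappa-\sum_{i,j}B_{ij}\mathbf 1[x_i=x'_j]$$

vanishes unless there are at least two matches, and it is at most $10$ in absolute value. A given match has probability $\mathbf 1[c_i=c'_j]/N$. Two or more matches have probability $O(N^{-2})$. Hence

$$F_T(x)=\sum_{c'}\alpha(c')\Big(\kappa+\frac1N\sum_{i,j}B_{ij}\mathbf 1[c_i=c'_j]\Big)+O(\eta T/N^2).$$

The main term has the required form, and the error is $O(1/M)$.

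Finally, put $\theta=\frac14\sum_i\theta_i$. Averaging Claims 4 and 5 over the $24$ orders of each bag shows that $\theta/3$ fits. By Claim 2, $\theta(q_{\mathbf a})$ has the correct sign and magnitude at least $3$. By Claim 5, $F_T(x(\mathbf a))$ is within $1$ of $4\theta(q_{\mathbf a})$. It therefore has the correct sign and magnitude at least $11$. ∎

### B.2 Proof of Corollary 4.2

Theorem 4.1 gives one direction, since $S^{O(\log S)}$ is quasi-polynomial when $S$ is.

For the other, choose any cycle, list the corpus and simulate (1) on the scores. The set $\mathcal S$ has quasi-polynomial size. The update $f\mapsto f-\eta Kr$ is $3$-Lipschitz in the maximum norm, so $O(T+\log|\mathcal S|)$ bits of precision determine $F_T$ to within $0.1$. Its sign gives $Q$, because $|F_T|\ge\ln2$ on every question. ∎

### B.3 Proof of Proposition 5.2

Let $m=\lceil(4L+2)\log n\rceil$ and $d=\lfloor(n/4-m)/m^2\rfloor$. Block $0$ consists of $m$ source wires, with values $x_0\in\mathbb F_2^m$. For $1\le b\le d$, block $b$ computes $x_b=A_bx_{b-1}$ for an invertible matrix $A_b$. Each coordinate is computed by a chain of exactly $m$ gates: copy the first summand, add the others, and pad with copies. Each block thus has $m^2$ wires.

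Every wire carries a nonzero linear form in $x_0$. Sums of wires below are sums of these forms.

**Claim 1: the matrices can be chosen so that the following holds for all $1\le b\le d$.**

$(*)$ *No nonzero form is both a sum of at most $2L$ wires from blocks before $b$ and a sum of at most $2L$ wires from blocks after $b$.*

Choose the matrices independently and uniformly. Fix $b$ and the two sets of wires, and condition on all matrices except $A_b$. The two sums are $\alpha^\top x_{b-1}$ and $\gamma^\top A_bx_{b-1}$ for fixed vectors $\alpha,\gamma$. If both vectors are nonzero, the sums agree with probability $1/(2^m-1)$. There are at most $n^{4L+1}$ choices of $b$ and the sets, so a union bound proves the claim.

**The distributions.** Let $h\ne0$ be a sum of at most $L$ wires. A *shortest representation* of $h$ is a smallest set of wires that sums to $h$. Let $\tau(h)$ be the least $t$ such that some shortest representation lies in blocks $0,\dots,t$. Define

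$$\lambda=(1+2^{-L})^{1/(L^2+L)},\qquad \psi(h)=\lambda^{\tau(h)-d},\qquad\psi(0)=0,\qquad\delta=\lambda^{-d}.$$

Then $\delta\le2^{-\Omega_L(n/\log^2n)}$.

For a set $U$ of at most $L$ wires, let $V$ be the span of their forms. Give each linear functional $a:V\to\mathbb F_2$ the mass

$$P_U(a)=\frac1{|V|}\sum_{h\in V}(-1)^{a(h)}\big(1-\psi(h)\big),\tag{4}$$

and set $\xi_v=a(v)$ for $v\in U$.

The Fourier coefficient of $P_U$ at $h$ is $1-\psi(h)$, which does not depend on $U$. So $P_U$ has total mass one and satisfies (a). Every functional on $V$ is evaluation at some $x_0$, which gives (b). It remains to prove nonnegativity and (c).

Order $U$ by block, and split it into *clusters* wherever at least $L+1$ consecutive blocks contain no wire of $U$. Let cluster $c$ begin in block $i_c$ and end in block $j_c$, and let $V_c$ be its span. Then

$$j_c-i_c\le L^2-1,\qquad i_{c+1}\ge j_c+L+2.$$

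By $(*)$, $V=\bigoplus_cV_c$. Write $V_{<c}$ for the sum of the spaces before $V_c$.

**Claim 2: if $h\in V_c\setminus\{0\}$ and $h'\in V_{<c}$, then $\tau(h'+h)=\tau(h)\in[i_c-1,\ j_c+L]$.**

A shortest representation of $h$ ending before block $i_c-1$ would violate $(*)$ at $b=i_c-1$. This gives the lower bound.

Suppose a shortest representation of $h$ goes beyond block $j_c+L$. It then misses some block $b\in[j_c+1,j_c+L]$. Its part after $b$ equals $h$ plus its part before $b$, so it is zero by $(*)$. Deleting that part contradicts minimality. This gives the upper bound.

For the equality, assume that $c$ is not the first cluster, and let $R$ be any shortest representation of $h'+h$. It misses some block $b\in[i_c-L-1,\ i_c-1]$. Split it there into $R_<$ and $R_>$. Then

$$h'+\sum R_<=h+\sum R_>,$$

and both sides vanish by $(*)$. Thus $R_>$ represents $h$. It is a shortest representation, since otherwise $R$ could be shortened. This proves $\tau(h'+h)\ge\tau(h)$.

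Now replace $R_>$ by a shortest representation of $h$ that ends in block $\tau(h)$. Since $\tau(h)\ge i_c-1\ge b$, this gives a shortest representation of $h'+h$ ending no later than $\tau(h)$. The reverse inequality follows.

**Claim 3: $P_U$ is nonnegative.**

We have $P_U(0)\ge0$ because $\psi\le1$. For $a\ne0$, it suffices by (4) to show that $\sum_h(-1)^{a(h)}\psi(h)\le0$.

Let $c$ be the first cluster on which $a$ is nonzero, and put $\omega=\lambda^{i_c-1-d}$. By Claim 2,

$$\psi\le\omega\ \text{ on }V_{<c},\qquad \omega\le\psi\le(1+2^{-L})\,\omega\ \text{ on }V_c\setminus\{0\}.$$

Split the sum according to the last nonzero component of $h$.

- If that component precedes $c$, then $a(h)=0$. These terms total at most $(|V_{<c}|-1)\omega$.
- If it is $c$, then neither $\psi$ nor $a$ depends on the earlier components. The signs sum to $-1$ over $V_c\setminus\{0\}$. These terms total at most $|V_{<c}|(-1+|V_c|2^{-L})\omega$.
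- If it follows $c$, then $\psi$ does not depend on the component in $V_c$. Summing over that component gives zero.

The total is at most $(|V_{<c}||V_c|2^{-L}-1)\omega$. This is nonpositive because $|V|\le2^L$.

Finally, a wire $v$ is flipped with probability $\psi(v)/2$. For a source this equals $\delta/2$. A wire in block $b>d/2$ has $\tau(v)\ge b-1$ by Claim 2, so its flip probability is at least $\sqrt\delta/(2\lambda)\ge\sqrt\delta/4$. For large $n$ there are at least $dm^2/2\ge n/10$ such wires. ∎

### B.4 Proof of Proposition 5.3

Each $s\in\mathcal S$ mentions at most $2k$ entities, so the flips of any two elements of $\mathcal S$ have a joint law. Write $\xi_s$ for the flip on the wires of $s$, and similarly for contexts. For functions $a,b$ on $\mathcal S$, define

$$\Delta a(s)=a(s)-a(\xi s),\qquad [a,b]=\sum_s\mathbb E[\Delta a(s)\,\Delta b(s)],\qquad D(a)=[a,a].$$

Each expectation is over an actual probability distribution, so $D\ge0$.

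We repeatedly group a sum into *orbits*, meaning sets of objects that differ only by flips. All members of an orbit use the same wires, and each flip permutes the orbit as an involution. In particular, for any function $H$,

$$\sum_s\mathbb E\,H(s,\xi s)=\sum_s\mathbb E\,H(\xi s,s).\tag{5}$$

**Claim 1: $[a,\Phi b]=[\Phi a,b]$, and $\mathbb E[(\Delta(\Phi b)(s))^2]\le D(b)$ for every $s$.**

The matrix $K$ commutes with all renamings, so $\Phi$ does too. Fix $s$, an orbit $O\subset\mathcal S$, and a flip on their wires. Then

$$\sum_{z\in O}\Phi(s,z)b(\xi z)=\sum_{z\in O}\Phi(s,\xi z)b(z)=\sum_{z\in O}\Phi(\xi s,z)b(z).$$

Take the expectation given $\xi_s$ and sum over orbits. This gives

$$\Delta(\Phi b)(s)=\sum_z\Phi(s,z)\,\mathbb E[\Delta b(z)\mid\xi_s].\tag{6}$$

The second assertion follows from Cauchy–Schwarz and Jensen's inequality, since $\sum_z\Phi(s,z)^2\le1$.

For the first, (5) gives $[a,b]=2\langle a,\mathbb E\Delta b\rangle$, and (6) gives $\mathbb E\Delta(\Phi b)=\Phi\,\mathbb E\Delta b$. The assertion follows because $\Phi$ is symmetric.

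**Claim 2: every factual corpus of width $k$ satisfies $\sum_s\mathbb E|\Delta\mu(s)|\le\varepsilon$, where $\varepsilon=2kn^k\delta$.**

Let $\nu(\rho,\mathbf a)$ be the normalized weight with which rule $\rho$ applies to the tuple $\mathbf a$, and let $\rho(\mathbf a)$ be the example it produces. Grouping tuples into orbits gives

$$\Delta\mu(s)=\sum_{\rho,\mathbf a:\ \rho(\mathbf a)=s}\mathbb E[\nu(\rho,\mathbf a)-\nu(\rho,\xi\mathbf a)\mid\xi_s].$$

A flip preserves the equalities among $\mathbf a$ and all facts on unused entities. By (b), it preserves all Rule facts among $\mathbf a$. It preserves Axiom facts unless it flips a source wire of $\mathbf a$, which has probability at most $k\delta$. In every case $\sum_\rho|\nu(\rho,\mathbf a)-\nu(\rho,\xi\mathbf a)|\le2$. Summing over the $n^k$ tuples proves the claim.

**Claim 3: one step satisfies $D(w_{t+1})\le D(w_t)+(16\|f_t\|_\infty+96)\,\varepsilon$.**

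Drop the index $t$. For $s=(x,y)$, write

$$\bar\mu=\tfrac12\big(\mu(x)+\mu(\xi x)\big),\qquad\bar p=\tfrac12\big(p(s)+p(\xi s)\big),\qquad\Delta_x\mu=\mu(x)-\mu(\xi x).$$

Grouping next words into orbits gives

$$\sum_y\mathbb E[\bar p\mid\xi_x]=1,\qquad\sum_y\mathbb E[\Delta p\mid\xi_x]=0,\qquad\sum_y\mathbb E[\Delta\mu(x,y)\mid\xi_x]=\Delta_x\mu.\tag{7}$$

In particular, $\sum_x\mathbb E|\Delta_x\mu|\le\varepsilon$. The residual in (1) therefore decomposes as

$$\Delta r=\bar\mu\,\Delta p+\zeta,\qquad\zeta=\bar p\,\Delta_x\mu-\Delta\mu(s),\qquad\sum_s\mathbb E|\zeta|\le2\varepsilon.\tag{8}$$

Let $G=\Phi r$ be the gradient, and put $I=\sum_s\mathbb E[\bar\mu(\Delta p)^2/\bar p]$. We bound $[w,G]$ from below and $D(G)$ from above in terms of $I$.

The logarithmic mean is at most the arithmetic mean, so $(\Delta p)^2/\bar p\le\Delta p\,\Delta\ln p$. The difference $\Delta\ln p-\Delta f$ depends only on $x$ and $\xi_x$, so its contribution vanishes by (7). Hence $I\le\sum_s\mathbb E[\bar\mu\,\Delta p\,\Delta f]$. Claim 1 and (8) now give

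$$[w,G]=[f,r]\ge I-4\varepsilon\|f\|_\infty.\tag{9}$$

Next let $v=\Phi G=Kr$, so that $|v|\le2$ and $|\Delta v|\le4$. By Claim 1, (8) and the inequality $ab\le(a^2+b^2)/2$,

$$D(G)=[v,r]\le\tfrac12I+\tfrac12\sum_s\mathbb E[\bar\mu\,\bar p\,(\Delta v)^2]+8\varepsilon.\tag{10}$$

To bound the remaining sum, use the identity

$$\bar\mu\,\bar p=\tfrac12\big(\mu(x)p(s)+\mu(\xi x)p(\xi s)\big)-\tfrac14\Delta_x\mu\,\Delta p.$$

By (5), the first term contributes $\sum_s\mu(x)p(s)\,\mathbb E[(\Delta v(s))^2]$. This is at most $D(G)$ by Claim 1, because $\mu(x)p(s)$ is a probability distribution. The second term contributes at most $8\varepsilon$, by $|\Delta p|\le2\bar p$ and (7). Substituting in (10) yields

$$D(G)\le I+24\varepsilon.\tag{11}$$

Combining (9) and (11),

$$D(w-\eta G)\le D(w)+(\eta^2-2\eta)I+8\eta\varepsilon\|f\|_\infty+24\eta^2\varepsilon.$$

The claim follows from $0\le\eta\le2$.

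Claim 3 concerns a single step, so the corpus and step size may vary with $t$. Each step changes every score by at most $4$, which gives $\|f_t\|_\infty\le4t$. Thus

$$D(w_T)\le\varepsilon\sum_{t<T}(64t+96)\le96\,\varepsilon T^2.$$

Claim 1 with $b=w_T$ completes the proof. ∎

### B.5 Proof of Theorem 5.1

Build the world from Proposition 5.2 with $L=4k$, and add unused entities to reach $n$. Let $v$ be one of the wires that is flipped with probability at least $\sqrt\delta/4$. Put $a_0=(v,0)$ and $a_1=(v,1)$.

The question $x(a_0)$ mentions no other wire, and flipping $v$ turns it into $x(a_1)$. For $y\in\{\mathsf{yes},\mathsf{no}\}$, Proposition 5.3 gives

$$\big(f_T(x(a_0),y)-f_T(x(a_1),y)\big)^2\le768\,k\,n^k\sqrt\delta\,T^2.$$

The two log-odds therefore differ by at most $56\sqrt{kn^k}\,\delta^{1/4}\,T$. Since $\delta\le2^{-\Omega_k(n/\log^2n)}$, this proves (3) for large $n$.

Answering both questions correctly with probability at least $2/3$ requires their log-odds to differ by at least $2\ln2>1$. This gives the lower bound on $T$. ∎
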